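# Learning Mixtures of Sparse Continuous Distributions without Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovering the means of $K$ overlapping Gaussians can require a number of samples exponential in $K$. The $\beta$-Gaussians are sparse counterparts of the Gaussian, supported on ellipsoids. They include the Epanechnikov, biweight and triweight densities and, as a limit, the uniform density. In high dimension their low-dimensional projections are nearly Gaussian, and their characteristic functions have zeros and become exponentially small.

We show that their mixtures are nevertheless much easier to learn. First, we recover any mixture of $K$ translates of a $\beta$-Gaussian in $\mathbb R^N$, with centers of norm at most $B$, to Wasserstein error $\varepsilon$ in time polynomial in $K,N,B,1/\varepsilon$. No separation or minimum weight is assumed. The main tool is a deconvolution estimator whose variance is polynomial in the dimension at every scale. Second, for $N\ge2$, polynomially many samples suffice even when each component has its own unknown ellipsoid. Finally, statistical query algorithms need superpolynomial resources as soon as the components may be balls of different radii.

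## 1 Introduction

Martins et al. (2022) constructed **sparse continuous distributions** by replacing the Shannon entropy in the variational description of exponential families with a Tsallis entropy of order $\alpha>1$. Quadratic scores then give the **$\beta$-Gaussians**, with $\beta=2-\alpha$. A single $\beta$-Gaussian can be fitted by minimizing a convex Fenchel-Young loss, and the authors suggest mixtures for problems with several modes. This raises two questions. Can such mixtures be learned? Does sparsity bring a provable advantage over the exponential family it replaces?

For Gaussian mixtures the obstacle is well understood. Recovering $K$ components takes exponentially many samples in the worst case, even on the line (Moitra and Valiant, 2010). With unit covariance in high dimension, polynomial sample complexity requires separation of order $\sqrt{\log K}$ (Regev and Vijayaraghavan, 2017).

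**This paper.** We prove that **every fixed $\alpha>1$ removes this obstacle**, with polynomial dependence on the dimension. The table summarizes the cost of recovering the mixing measure.

| Components | Samples | Computation |
|---|---|---|
| Gaussian, common known covariance | $K^{\Omega(K)}$ (known, §2.2) | $K^{\Omega(K)}$ |
| $\beta$-Gaussian, common known shape | polynomial | polynomial (Theorem 2) |
| $\beta$-Gaussian, common unknown radius | polynomial | polynomial (Corollary 7) |
| $\beta$-Gaussian, arbitrary shapes | polynomial (Corollary 7) | superpolynomial for statistical queries (Theorem 8) |

**Previous papers.** The closest result is due to Kalavasis et al. (2026). They learn mixtures of translates without separation in polynomial time when the characteristic function is at least $N^{-O(1)}T^{-O(1)}$ in modulus on the ball of radius $T$. The multivariate Laplace distribution is an example. The $\beta$-Gaussians fail this condition in two ways: their characteristic functions vanish on infinitely many spheres, and they decay with an exponent larger than $N/2$. Our main new ingredient (§3) overcomes both. Our decoding stage (§4) builds on Liu and Li (2022) and Diakonikolas and Kane (2020, 2025).

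**Notation.** Fix $\alpha\in(1,\infty]$ and put $s=1/(\alpha-1)\ge0$. Constants $c,C$, and those in $O(\cdot)$, depend only on $s$. We write $\mathbb B$ for the unit ball, $\omega$ for a uniform point on its boundary, and $W_1$ for the Wasserstein distance. Running time counts real operations. Gaussian sampling, elementary and Bessel functions, and symmetric eigendecomposition are available at polynomial cost.

**Table of contents.**

- §2 Mixtures of $\beta$-Gaussians
- §3 Deconvolution in High Dimension
- §4 Recovering Centers and Weights
- §5 Components with Unknown Shapes
- §6 Related Work
- §7 Conclusions and Future Work

## 2 Mixtures of $\beta$-Gaussians

### 2.1 Definition

Let $Z$ have density $\rho(z)\propto[1-\|z\|^2]_+^s$ on $\mathbb R^N$, read as the uniform density on $\mathbb B$ when $s=0$.

**Definition 1 (Sparse mixture).** For an ellipsoid $E=\mu+A\mathbb B$, let $\rho_E$ be the density of $\mu+AZ$. A mixing measure $G=\sum_jw_j\delta_{E_j}$ defines the mixture $p_G=\sum_jw_j\rho_{E_j}$.

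The densities $\rho_E$ are the $\beta$-Gaussians of Martins et al. (2022, §6), parametrized by their supports. If the components have a common known shape, a linear change of variables turns them into unit balls. We then regard $G$ as a measure on the centers, so that $p_G=G*\rho$.

### 2.2 Warm-up: the Gaussian case

We recall the standard obstruction. Let $n=2K-1$. Place weight $2^{1-n}\binom ni$ at $i/K$, using the even $i\le n$ for one measure and the odd $i\le n$ for another. These two $K$-atomic measures are at distance at least $1/K$ in $W_1$.

After convolution with the standard normal density $\varphi$, their difference is a multiple of an $n$-th finite difference of $\varphi$. Its $L^1$ norm is at most
$$2(2K)^{-n}\|\varphi^{(n)}\|_1\le2(2K)^{-n}\sqrt{n!}\le 2(2K)^{-n/2}.$$
So accuracy $1/(3K)$ requires $K^{\Omega(K)}$ samples.

### 2.3 The sparse case

**Theorem 2 (Polynomial-time learning without separation).** *Let $N,K,B\ge1$ and $0<\varepsilon<1/2$. Let $G$ be any probability measure with at most $K$ atoms in $B\mathbb B\subset\mathbb R^N$. An algorithm using $(KNB/\varepsilon)^C$ samples from $G*\rho$, and as many operations, returns a probability measure $\hat G$ with at most $K$ atoms such that $W_1(\hat G,G)\le\varepsilon$ with probability at least $0.99$.*

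The intuition comes from the identity
$$\|X-a\|^2=\|Z\|^2+2Z\cdot(\mu-a)+\|\mu-a\|^2,\qquad X=\mu+Z.$$
The density of $\|Z\|^2$ has a singularity of order $s$ at $1$, **whatever the dimension**. The middle term blurs it by an amount proportional to $\|\mu-a\|$. The sharpness of the singularity therefore reveals how much mixing mass lies near $a$.

## 3 Deconvolution in High Dimension

In §3 and §4, put $L=\lceil\log(KNB/\varepsilon)\rceil$. Polynomial quantities are those of size $e^{O(L)}$.

### 3.1 Localized moments

For a point $a$, a scale $\sigma>0$ and a polynomial $q$, define the **localized moment**
$$\Lambda_{a,\sigma}(q)=\int e^{-\|y\|^2/2}q(y)\,dG(\mu),\qquad y=\frac{\mu-a}{\sigma}.$$
Let $\xi,\xi'$ be independent standard Gaussian vectors, and put $\|q\|_*^2=\mathbb E|q(\xi'-i\xi)|^2$. A contour shift gives
$$\mathbb E\big[q(\xi'-i\xi)e^{i\xi\cdot y}\big]=e^{-\|y\|^2/2}\,\mathbb E\,q(y+\xi'-i\xi)=e^{-\|y\|^2/2}q(y).\tag{1}$$
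The last step uses that the law of $\xi'-i\xi$ is invariant under multiplication by phases.

Ordinary deconvolution would estimate $e^{i\xi\cdot y}$ by $e^{i\xi\cdot(X-a)/\sigma}/\hat\rho(\xi/\sigma)$. For small $\sigma$, its variance is exponential in $N$. We instead integrate out the angle between $\xi$ and $X-a$ exactly. The resulting cancellation offsets the smallness of $\hat\rho$.

### 3.2 The estimator

Let $J_k$ be the Bessel function of order $k$, and put
$$j_k(z)=\Gamma(k+1)(2/z)^kJ_k(z),\qquad \nu=N/2-1,\qquad\lambda=N/2+s.$$
The Poisson integral gives $\mathbb Ee^{iz\omega_1}=j_\nu(z)$ and $\hat\rho(\xi)=j_\lambda(\|\xi\|)$. For $N\ge4$, define the **envelope**
$$M(z)=\begin{cases}j_\nu(z),&0\le z\le\nu,\\ j_\nu(\nu)(\nu/z)^\nu,&z>\nu.\end{cases}$$
For $N\le3$, put $M=1$. Given parameters $\gamma,T>0$, we use only the frequencies in
$$\mathcal G=\{\kappa\le T:\ |j_\lambda(\kappa)|\ge\gamma M(\kappa)\}.$$

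Let $\deg q\le D$ with $D\ge1$, and put $b(z)=\min\{1,z/N+\sqrt{D/N}\}$. From one sample $X$, we compute a number $Y$ as follows.

1. Draw $\xi$ and $\xi'$. Put $x=X-a$, $\kappa=\|\xi\|/\sigma$, $z=\kappa\|x\|$ and $P(\omega)=q(\xi'-i\|\xi\|\omega)$.
2. If $\kappa\notin\mathcal G$, return $0$. Otherwise, if $N\le3$, return $q(\xi'-i\xi)e^{i\xi\cdot x/\sigma}/j_\lambda(\kappa)$.
3. Let $\ell_0,\dots,\ell_D$ be the Lagrange polynomials for the nodes $u_m=b(z)m/D$. Compute $c_m=\mathbb E[\ell_m(\omega_1)e^{iz\omega_1}]$, a linear combination of derivatives of $j_\nu$ at $z$.
4. Draw a uniform unit vector $\omega_\perp$ orthogonal to $x$, and return
$$Y=\frac1{j_\lambda(\kappa)}\sum_{m=0}^Dc_mP(\omega^{(m)}),\qquad\omega^{(m)}=u_m\frac{x}{\|x\|}+\sqrt{1-u_m^2}\;\omega_\perp.$$

The following result is proved in Appendix A.

**Proposition 3 (Bias and variance).** *For every mixing measure $G$ on $\mathbb R^N$, and all $a$ and $\sigma$,*
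$$|\mathbb EY-\Lambda_{a,\sigma}(q)|\le\|q\|_*\Pr(\kappa\notin\mathcal G)^{1/2},\qquad \mathbb E|Y|^2\le C^DN^{s+3}\gamma^{-2}\|q\|_*^2 .$$
*For each constant $A$, one can choose $T,\gamma^{-1}=e^{O_A(L)}$ so that $\Pr(\kappa\notin\mathcal G)\le e^{-AL}$ whenever $e^{-AL}\le\sigma\le e^{AL}$.*

Suppose that $D=O(L)$, and that $\|q\|_*$, $\sigma$, $1/\sigma$ and the cost of evaluating $q$ are polynomial. Averaging copies of $Y$ then gives **the localized moment to any inverse-polynomial accuracy in polynomial time**. A median of $O(L)$ averages reduces the failure probability to any prescribed $e^{-O(L)}$. We use fresh samples for each estimate, and assume below that all estimates succeed.

## 4 Recovering Centers and Weights

### 4.1 Refining a center

Fix a threshold $w_0=e^{-O(L)}$, and call an atom **heavy** if its weight is at least $w_0$. Given a point $a$ and a radius $r$, put
$$\delta=\tfrac1{300},\qquad t=\big\lceil\tfrac43\delta^{-2}\log(18/w_0)\big\rceil,\qquad\tau=\tfrac18\delta^2w_0e^{-t/4},$$
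$$x_j=\frac{\mu_j-a}r,\qquad\pi=\sum_jw_je^{-t\|x_j\|^2}\delta_{x_j},\qquad\phi(x)=(1,x).$$
Integrals of polynomials against $\pi$ are localized moments with $\sigma=r/\sqrt{2t}$. The procedure $\mathrm{Refine}(a,r)$ has three steps.

1. *Compress.* Start with $f_0=1$. For $i=1,\dots,t$, put $g_i=f_{i-1}\otimes\phi$ and form a symmetric estimate of $\int g_ig_i^\top d\pi$. Let the rows of $U_i$ be its top $K$ orthonormal eigenvectors, or all of them if there are fewer. Set $f_i=U_ig_i$.
2. *Search.* Draw $\Psi\in\mathbb R^{m\times N}$ with independent $\mathcal N(0,1/m)$ entries, where $m=O(L)$. For each $y\in(\delta/\sqrt m)\mathbb Z^m$ with $\|y\|\le2$, estimate within $\tau$ in operator norm the matrix
$$S_y=\int\chi_y\,f_tf_t^\top\,d\pi,\qquad\chi_y(x)=10\delta^2-\|\Psi x-y\|^2.$$
3. *Report.* If the estimate has a unit eigenvector $v$ with eigenvalue at least $2\tau$, let $\pi_v$ be the probability measure proportional to $(v\cdot f_t)^2\pi$. Compute $\hat x$ within $\delta$ of its mean, and report $a+r\hat x$.

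The next two propositions are proved in Appendix B.

**Proposition 4 (Refinement).** *If $r$ and $1/r$ are polynomial, $\mathrm{Refine}(a,r)$ runs in polynomial time. Except with any prescribed probability $e^{-O(L)}$:*

1. *Every reported point is within $r/16$ of an atom.*
2. *Every heavy atom within $r/2$ of $a$ is within $r/16$ of a reported point.*

### 4.2 Fitting the weights

**Proposition 5 (Weights).** *Let $\eta=e^{-O(L)}$. Suppose that we know a set $\mathcal C\subset2B\mathbb B$ of at most $K$ points, which supports some $\tilde G$ with $W_1(G,\tilde G)\le\eta$. Then a probability measure $\hat G$ on $\mathcal C$ with*
$$W_1(\hat G,G)\le\eta+CK^2(B\sqrt N\eta)^{1/2}$$
*can be found in polynomial time.*

**Proof of Theorem 2.** Take $\eta=c\varepsilon^2/(K^4B\sqrt N)$ and $w_0=\eta/(6BK)$. We maintain a set $\mathcal C\subset 2B\mathbb B$ of at most $K$ points such that every heavy atom is within $r/2$ of $\mathcal C$. Initially $\mathcal C=\{0\}$ and $r=2B$.

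In each round, run $\mathrm{Refine}(a,r)$ for all $a\in\mathcal C$. Among the reported points, keep a maximal subset with pairwise distances greater than $r/8$. No two kept points are within $r/16$ of the same atom, so at most $K$ are kept. Every heavy atom is within $3r/16<r/4$ of a kept point. We may therefore halve $r$.

After $O(L)$ rounds, $r\le\eta$. Moving every atom to its nearest point of $\mathcal C$ then costs at most $\eta/2+3BKw_0=\eta$. Proposition 5 and a union bound over all calls finish the proof. ∎

## 5 Components with Unknown Shapes

### 5.1 Polynomial identifiability

We compare ellipsoids by the **dilation distance**
$$d(E,E')=\min\{t\ge0:\ E\subseteq e^tE',\ E'\subseteq e^tE\},$$
where each ellipsoid is dilated about its own center. By convexity and central symmetry, $E\subseteq e^tE'$ implies $e^uE\subseteq e^{t+u}E'$ for $u\ge0$. Hence $d$ is an affine-invariant metric. Let $W_{\rm dil}$ be the transport distance with cost $\min\{1,d\}$.

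**Theorem 6 (Polynomial inverse bound).** *Let $N\ge2$. Any two mixing measures $G,G'$, each supported on at most $K$ arbitrary ellipsoids, satisfy*
$$\|p_G-p_{G'}\|_1\ge\left(\frac{W_{\rm dil}(G,G')}{KN}\right)^{C}.$$

**The exponent depends on neither $K$ nor $N$.** In contrast, §2.2 rules out any such polynomial bound for Gaussians.

**Corollary 7 (Unknown shapes).** *Let $N\ge2$. Suppose that the centers lie in $B\mathbb B$ and all semi-axes lie in $[1/B,B]$.*

1. *From $(KN/\varepsilon)^C\log(2B)$ samples, one can estimate $G$ within $\varepsilon$ in $W_{\rm dil}$ with probability at least $0.9$.*
2. *If the ellipsoids are balls with a common unknown radius, this can be done with $(KNB/\varepsilon)^C$ samples and operations.*

Both results are proved in Appendix C.

### 5.2 A computational barrier

A **statistical query** of tolerance $\tau$ supplies a function $q:\mathbb R^N\to[-1,1]$ and receives any number within $\tau$ of $\int qp_G$ (Feldman et al., 2017). The algorithm of Theorem 2 can be run with polynomially many queries of inverse-polynomial tolerance: clip $Y$ at a polynomial level and average over its auxiliary randomness. Appendix D shows that no such algorithm exists when the radii vary.

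**Theorem 8 (Unequal radii).** *Let $N$ be large. Consider mixtures of at most $K=N^{CN}$ components supported on balls, with centers in $4N\mathbb B$ and radii in $[e^{-2N},4N]$. No algorithm making at most $e^{N^2/3}$ statistical queries of tolerance $e^{-N^2/3}$ estimates every such $G$ within $1/(100N^2)$ in $W_{\rm dil}$ with probability $1/2$.*

Here $N,B,1/\varepsilon\le K$, whereas $e^{N^2/3}=\exp\big(\Omega((\log K/\log\log K)^2)\big)$. By Corollary 7, polynomially many samples suffice for the same instances.

## 6 Related Work

**Gaussian mixtures.** Heinrich and Kahn (2018) and Wu and Yang (2020) show that minimax exponents for smooth finite mixtures deteriorate with the number of components. Liu and Li (2022) recover spherical Gaussians in polynomial time at separation $(\log K)^{1/2+c}$. Diakonikolas and Kane (2025) reach separation of order $\sqrt{\log K}$ when the pairwise distances are comparable. Tuan and Hiep (2026) estimate the density in polynomial time without separation. As §2.2 shows, that does not determine the parameters.

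**Fourier methods and deconvolution.** The distinction between ordinary smooth and supersmooth noise is classical in fixed dimension (Fan, 1991), as is regularization near Fourier zeros (Hall and Meister, 2007). Qiao et al. (2022) give a Fourier learner that is efficient in logarithmic dimension. Kalavasis et al. (2026) remove this restriction under slow Fourier decay. Mixtures of unit balls are also studied as the stochastic ball model, with guarantees for separated centers (Nellore and Ward, 2015; Fei and Chen, 2018).

**Decoding moments.** Step 1 of Refine is the iterative projection of Liu and Li (2022), generalized by Diakonikolas and Kane (2025). Successive localization has been used for mixtures of linear regressions by Chen et al. (2020) and Diakonikolas and Kane (2020). For that problem, Cao et al. (2026) obtain polynomial time through Gaussian-weighted moments, halving and pruning, and §4 has the same outline. Our search step combines a Johnson-Lindenstrauss projection with the eigenvalue problem for squared polynomial densities of Lasserre (2011). Proposition 5 uses the energy distance (Székely and Rizzo, 2013) and a slicing argument as in Doss et al. (2023).

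## 7 Conclusions and Future Work

For every fixed $\alpha>1$, location mixtures of $\beta$-Gaussians can be recovered in time polynomial in the dimension, the number of components, the range of the centers and the inverse accuracy. For $\alpha=1$, polynomially many samples do not suffice. Arbitrary ellipsoids remain statistically tractable, while unequal radii already defeat efficient statistical query algorithms.

Our exponents are large, and we have not optimized them. We do not settle the running time for a common unknown nonspherical shape with arbitrarily many components. Theorem 8 also leaves open algorithms outside the statistical query model.

---

# Appendix

## A Proofs for deconvolution

For $k\ge1/2$, we use the following facts (Watson, 1944, Chapters 8, 13 and 15):

- $|J_k|\le1$ on $(0,\infty)$, and the positive zeros of $J_k$ are at least $\pi$ apart.
- $J_k$ and $J_k'$ are positive on $(0,k]$, and $J_k(k)\ge ck^{-1/3}$.

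We also use the identities $(z^{-k}J_k)'=-z^{-k}J_{k+1}$ and
$$J_k=J_{k+1}'+\frac{k+1}zJ_{k+1}=\frac{2(k+1)}zJ_{k+1}-J_{k+2}.$$
They show that $j_k$ decreases on $[0,k]$, and that
$$\frac z{2(k+1)}\le\frac{J_{k+1}(z)}{J_k(z)}\le\frac z{k+1},\qquad0<z\le k.\tag2$$

### A.1 Two lemmas

In this subsection $N\ge4$, so $\nu\ge N/4$. Put $\theta(z)=\min\{1,z/N\}$.

**Lemma 9 (Envelope).** *For $0<z_0\le z$ and $0\le n\le D$:*

(a) $M(z_0)\le(z/z_0)^\nu M(z)$.

(b) $M(z)^2\le M(z_0)^2\exp\big(-\frac N4\theta(z)^2(1-z_0^2/z^2)\big)$.

(c) $|j_\nu^{(n)}(z)|\le C^DN^{1/3}b(z)^nM(z)$.

*Proof.* For $z<\nu$, we have $-zM'/M=zJ_{\nu+1}/J_\nu\in[z^2/N,2z^2/N]$ by (2). For $z>\nu$, this quantity equals $\nu$. Hence
$$\tfrac N4\theta(z)^2\le-zM'(z)/M(z)\le\min\{\nu,z\}.$$
Integrating the upper bound gives (a), and also $M(z)\ge e^{-z}$. Integrating the lower bound, with $\theta(u)\ge\theta(z)u/z$ for $u\le z$, gives (b).

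For (c), differentiate $j_\nu$ as a function of $z^2/2$:
$$j_\nu^{(n)}(z)=\Gamma(\nu+1)(2/z)^\nu\sum_{m\le n/2}(-1)^{n-m}\binom n{2m}(2m-1)!!\,z^{-m}J_{\nu+n-m}(z).$$
Note that $(2m-1)!!\le D^m$. There are three cases.

- If $z\le\nu$ and $N\ge D$, then (2) gives $J_{\nu+l}\le(2z/N)^lJ_\nu$. Thus $|j_\nu^{(n)}|\le(2z/N+\sqrt{2D/N})^nM\le(4b)^nM$.
- If $z>\nu$ and $z\ge D/4$, then $b\ge1/4$ and $|j_\nu^{(n)}|\le(1+\sqrt{D/z})^nM/J_\nu(\nu)\le C3^nN^{1/3}M$.
- Otherwise $N<D$ and $z<D$. Then $b=1$ and $|j_\nu^{(n)}|\le1\le e^DM$. ∎

**Lemma 10 (Latitude averages).** *Let $F\ge0$ be a polynomial of degree at most $2D$, and let $v$ be a unit vector. Put $\bar F(u)=\mathbb E[F(\omega)\mid\omega\cdot v=u]$. Then*
$$\bar F(u)\le C^D\sqrt N\,e^{Nu^2/16}\,\mathbb EF(\omega).$$

*Proof.* Odd powers of $\sqrt{1-u^2}$ average to zero, so $\bar F$ is a polynomial of degree at most $2D$. Put $h=\min\{1/2,\sqrt{D/N}\}$, which is at least $N^{-1/2}$.

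The density of $\omega\cdot v$ is at least $\frac12(1-u^2)^{(N-3)/2}$, and hence at least $e^{-D}/2$ on $[0,h]$. So the mean of $\bar F$ over $[0,h]$ is at most $2\sqrt Ne^D\,\mathbb EF$. Expanding in Legendre polynomials on this interval bounds $\bar F(u)$ by $C^D(1+|u|/h)^{2D}$ times that mean.

If $h=1/2$, then $(1+|u|/h)^{2D}\le9^D$. Otherwise, $2\log(1+w)\le16+w^2/16$ bounds it by $e^{16D+Nu^2/16}$. ∎

### A.2 Proof of Proposition 3

For $N\le3$, the bias and variance bounds follow directly from (1). Assume $N\ge4$ in the next two paragraphs.

**Bias.** The average of $P(ux/\|x\|+\sqrt{1-u^2}\,\omega_\perp)$ over $\omega_\perp$ is a polynomial in $u$ of degree at most $D$. Interpolation is therefore exact:
$$\mathbb E_{\omega_\perp}\sum_mc_mP(\omega^{(m)})=\mathbb E_\omega\big[P(\omega)e^{i\kappa\omega\cdot x}\big].$$
Averaging over $Z$ replaces $x$ by $\mu-a$ and multiplies the result by $j_\lambda(\kappa)$. Hence
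$$\mathbb EY=\int\mathbb E\big[\mathbf 1_{\kappa\in\mathcal G}\,q(\xi'-i\xi)e^{i\xi\cdot y}\big]\,dG.$$
Now apply (1) and the Cauchy-Schwarz inequality.

**Variance.** Write $\ell_m(u)=\prod_{l\ne m}(Du/b-l)/(m-l)$. As a polynomial in $u/b$, its absolute coefficients sum to at most $(2D)^D/(m!(D-m)!)$. These bounds sum over $m$ to at most $(4e)^D$. Since $|\mathbb E\,\omega_1^ne^{iz\omega_1}|=|j_\nu^{(n)}(z)|$, Lemma 9(c) gives
$$\sum_m|c_m|\le C^DN^{1/3}M(z).\tag3$$

Fix $\xi,\xi'$ and $\mu$, and put $F=|P|^2$. Choose a unit vector $v$ whose span contains $\mu-a$. Let $r\le1$ be the norm of the component of $Z$ orthogonal to $v$. Put $z_0=\kappa r$ and $t=v\cdot x/\|x\|$, so that $t^2=1-z_0^2/z^2$.

Condition on $Z\cdot v$ and $r$. This fixes $z$, $t$ and the $c_m$. The conditional law of $\omega^{(m)}$ is invariant under rotations fixing $v$, so $F(\omega^{(m)})$ and $\bar F(\omega^{(m)}\cdot v)$ have the same conditional mean. Since $b\le\theta+\sqrt{D/N}$,
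$$\frac N{16}(\omega^{(m)}\cdot v)^2\le\frac N4\theta(z)^2t^2+\frac D4+\frac N8(\omega_\perp\cdot v)^2.$$
The even moments of $\omega_\perp\cdot v$ are at most those of $\mathcal N(0,1/(N-1))$. Therefore $\mathbb Ee^{N(\omega_\perp\cdot v)^2/8}\le2$. By (3) and Lemma 10, the conditional second moment of $\sum_mc_mP(\omega^{(m)})$ is at most
$$C^DN^{7/6}\,M(z)^2e^{N\theta(z)^2t^2/4}\;\mathbb E_\omega F.$$

Lemma 9(b) cancels the exponential factor. Together with Lemma 9(a), it gives
$$M(z)^2e^{N\theta(z)^2t^2/4}\le M(\kappa r)^2\le r^{-(N-2)}M(\kappa)^2.$$
Integrating out one coordinate of $Z$ shows that $r^2\sim\mathrm{Beta}(\frac{N-1}2,s+\frac32)$. Thus
$$\mathbb E\,r^{-(N-2)}=\frac{\mathrm B(\frac12,s+\frac32)}{\mathrm B(\frac{N-1}2,s+\frac32)}\le CN^{s+3/2}.$$
On $\mathcal G$, we have $M(\kappa)/|j_\lambda(\kappa)|\le1/\gamma$. The average of $\mathbb E_\omega F$ over $\xi,\xi'$ is $\|q\|_*^2$. This proves the variance bound.

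**Discarded frequencies.** For every $N$,
$$\frac{|j_\lambda(\kappa)|}{M(\kappa)}\ge\begin{cases}cN^{-C},&\kappa\le\lambda,\\ c(1+\kappa)^{-s-2}|J_\lambda(\kappa)|,&\kappa>\lambda.\end{cases}\tag4$$
For $N\le3$, this follows from the definition and monotonicity of $j_\lambda$. Let $N\ge4$. If $\kappa\le\nu$, then $j_\lambda(\kappa)=\mathbb Ej_\nu(\kappa\|Z\|)\ge M(\kappa)$. If $\kappa>\nu$, the ratio in (4) is at least $\kappa^{-s-1}|J_\lambda(\kappa)|$. On $[\nu,\lambda]$, we also have $J_\lambda(\kappa)\ge(\nu/\lambda)^\lambda J_\lambda(\lambda)\ge cN^{-1/3}$. This proves (4).

Write $J=J_\lambda$. Bessel's equation gives, for $z\ge\lambda$,
$$(zJ')^2+(z^2-\lambda^2)J^2=2\int_0^zuJ(u)^2du\ge2J(\lambda)^2\int_0^\lambda u(u/\lambda)^{2\lambda}du\ge c.$$
Let $T\ge\lambda$ and $\eta\le c/T$. Then $|J'|\ge c/T$ on the set $\{z\in[\lambda,T]:|J(z)|\le\eta\}$. Each component of this set has length at most $CT\eta$, and contains a zero of $J$ or an endpoint of $[\lambda,T]$. So the set has measure at most $CT^2\eta$.

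The $\chi_N$ density is bounded uniformly in $N$, so $\kappa$ has density at most $C\sigma$. By (4), taking $\gamma=cN^{-C}(1+T)^{-s-2}\eta$ gives
$$\Pr(\kappa\notin\mathcal G)\le N/(\sigma T)^2+C\sigma T^2\eta.$$
Choose first $T$ and then $1/\eta$, both of size $e^{O_A(L)}$. ∎

## B Proofs for recovery

### B.1 Proof of Proposition 4

**The integrals can be estimated.** By induction, $f_i=\Pi_i\phi^{\otimes i}$, where $\Pi_i=U_i(\Pi_{i-1}\otimes\mathrm{Id})$ has orthonormal rows. The recursion evaluates $f_i$ at complex points in polynomial time, without forming $\Pi_i$.

By the $\chi^2$ tail bound, $m=O(L)$ ensures with the required probability that
$$\tfrac12\|u\|\le\|\Psi u\|\le2\|u\|\tag5$$
whenever $u$ is some $x_j$, some $x_j-x_l$, or a coordinate vector. The search grid has $e^{O(m)}$ points.

Every integrand has the form $g=\langle Q,\phi^{\otimes n}\rangle$, with $n\le4t$ and $\|Q\|_F\le CN$. A tensor $Q'$ of order $l$ satisfies
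$$\mathbb E|\langle Q',(\xi'-i\xi)^{\otimes l}\rangle|^2\le2^ll!\,\|Q'\|_F^2.$$
Splitting $g$ into $2^n$ homogeneous terms gives $\|g(\cdot/\sqrt{2t})\|_*\le4^n\|Q\|_F$. As $t=O(L)$, Proposition 3 applies.

**Compression loses little.** Estimate the matrices in Step 1 within $\eta$ in operator norm. Put $e_i=\|g_i\|^2-\|f_i\|^2\in[0,\|\phi\|^{2i}]$. The true matrix has rank at most $K$ and order at most $K(N+1)$. By Weyl's inequality, $\int e_i\,d\pi\le2\eta K(N+1)$. The total defect is
$$\Delta=\|\phi\|^{2t}-\|f_t\|^2=\sum_i\|\phi\|^{2(t-i)}e_i\le\|\phi\|^{2t}\sum_i\sqrt{e_i}.$$
Also $\int\|\phi\|^{8t}d\pi\le\sup_{u\ge0}(1+u)^{4t}e^{-tu}\le C^t$. The Cauchy-Schwarz inequality now gives
$$\int\Delta\,d\pi\le C^t\sqrt{\eta KN}.\tag6$$

**Heavy atoms trigger a report.** Let $x_*$ be heavy, with $\|x_*\|\le1/2$. Choose a grid point $y$ with $\|y-\Psi x_*\|\le\delta$. Consider
$$p(x)=\big(1+x_*\cdot(x-x_*)\big)^t=\langle h^{\otimes t},\phi(x)^{\otimes t}\rangle,\qquad h=(1-\|x_*\|^2,x_*),$$
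and note that $\|h\|\le1$. The inequality $(1+u)^2\le e^{2u+u^2}$ gives
$$p(x)^2e^{-t\|x\|^2}\le e^{-t\|x_*\|^2}e^{-3t\|x-x_*\|^2/4}.$$
By (5), $\chi_y(x_j)\ge\delta^2$ if $\|x_j-x_*\|\le\delta$, and $\chi_y(x_j)\ge-9\|x_j-x_*\|^2$ otherwise. The function $u^2e^{-3tu^2/4}$ decreases for $u\ge\delta$. Hence
$$\int\chi_yp^2d\pi\ge e^{-t\|x_*\|^2}\delta^2\big(w_0-9e^{-3t\delta^2/4}\big)\ge4\tau.$$

Let $\tilde p=(\Pi_th^{\otimes t})\cdot f_t$. Then $|p-\tilde p|\le\sqrt\Delta$ and $|p|,|\tilde p|\le\|\phi\|^t$. On the atoms, $|\chi_y|\le C\|\phi\|^2$. So replacing $p$ by $\tilde p$ changes the last integral by at most $C^t(\int\Delta\,d\pi)^{1/2}$. By (6), this is at most $\tau$ for a suitable $\eta=e^{-O(L)}$.

Since $\|\Pi_th^{\otimes t}\|\le1$, the matrix $S_y$ has an eigenvalue at least $3\tau$. Thus $y$ triggers a report.

**Reports are accurate.** Suppose that some $y$ triggers a report with vector $v$. Then $v^\top S_yv\ge\tau$, which implies
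$$\int(v\cdot f_t)^2d\pi\ge\tau,\qquad\mathbb E_{\pi_v}\|\Psi x-y\|^2\le10\delta^2.$$
The mean $\bar x$ of $\pi_v$ is bounded, by (5). It is a ratio of estimable integrals with denominator at least $\tau$, so it can be computed within $\delta$.

Some atom satisfies $\|\Psi x_j-y\|\le4\delta$. For every such atom,
$$\|\bar x-x_j\|\le2\,\mathbb E_{\pi_v}\|\Psi x-\Psi x_j\|\le16\delta.$$
Therefore $\|\hat x-x_j\|\le17\delta<1/16$, which proves the first claim. For the grid point chosen in the previous paragraph, $x_*$ is such an atom. This proves the second. ∎

### B.2 Proof of Proposition 5

For a finite signed measure $H$, put $u_H(a)=\int\|\mu-a\|\,dH(\mu)$. Then
$$u_G(a)=\sqrt{2/\pi}\int_0^\infty\big(1-\Lambda_{a,\sigma}(1)\big)\,d\sigma.$$
For $a\in\mathcal C$, the integrand is nonincreasing and at most $\min\{1,5B^2/\sigma^2\}$. A Riemann sum with polynomially many terms therefore estimates $u_G(a)$ within $\eta$.

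By linear programming, find $\hat G$ on $\mathcal C$ for which every $u_{\hat G}(a)$, $a\in\mathcal C$, is within $3\eta$ of this estimate. The measure $\tilde G$ is feasible with slack $\eta$. For $H=\hat G-\tilde G$, we obtain $|u_H|\le5\eta$ on $\mathcal C$.

Let $g$ be a standard Gaussian vector, and put $F_g(u)=H\{x:g\cdot x\le u\}$. Since $H$ has total mass zero,
$$\mathbb E\int F_g^2=-\frac1{\sqrt{2\pi}}\iint\|x-x'\|\,dH(x)\,dH(x')\le4\eta.$$
Consider the three conditions
$$\int F_g^2\le16\eta,\qquad\|g\|\le2\sqrt N,\qquad|g\cdot(a-a')|\ge\frac{\|a-a'\|}{K^2}\ \text{ for all }a,a'\in\mathcal C.$$
They fail with probabilities at most $1/4$, $1/4$ and $2/5$, so some $g$ satisfies all three. Lifting an optimal coupling of the projections gives
$$W_1(\hat G,\tilde G)\le K^2\int|F_g|\le K^2\big(8B\sqrt N\cdot16\eta\big)^{1/2}.\qquad∎$$

## C Proofs for unknown shapes

For $E=\mu+A\mathbb B$ with $A\succ0$, put $Q_E(x)=1-\|A^{-1}(x-\mu)\|^2$. When either is small, $d(E,\mathbb B)$ and $\|\mu\|+\|A-\mathrm{Id}\|_{\rm op}$ agree up to absolute constants.

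### C.1 Distinct boundaries rarely come close

We use the inequality of Carbery and Wright (2001). For a nonzero polynomial $f$ of degree at most $k$ and a uniform point in a convex body,
$$\Pr(|f|\le\gamma^k\,\mathbb E|f|)\le Ck\gamma.$$

**Lemma 11 (Boundary separation).** *Let $E=\mu+A\mathbb B$, and suppose that $d(E,E')\ge\eta$ with $0<\eta\le1$. Then*
$$\Pr\Big(|Q_{E'}(\mu+A\omega)|\le\gamma^6\,\frac\eta N\sup_E|Q_{E'}|\Big)\le C\gamma.$$

*Proof.* We may assume $E=\mathbb B$. Write
$$Q_{E'}(x)=x^\top Hx+b\cdot x+b_0+k(1-\|x\|^2),$$
with $H$ symmetric and traceless. The Hessian has negative trace, so $k>0$. Moreover,
$$n^2:=\mathbb E\,Q_{E'}(\omega)^2=\frac{2\|H\|_F^2}{N(N+2)}+\frac{\|b\|^2}N+b_0^2.$$
If $n\le c(\eta/N)\sup_{\mathbb B}|Q_{E'}|$ with $c$ small, then $\|H\|_{\rm op}+\|b\|+|b_0|\le Cc\eta k$. This would force $d(E,E')<\eta$. Hence $n>c(\eta/N)\sup_{\mathbb B}|Q_{E'}|$.

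Write $\omega=(y,\sqrt{1-\|y\|^2}(\cos\vartheta,\sin\vartheta))$. Here $y$ is uniform in the unit ball of $\mathbb R^{N-2}$, and $\vartheta$ is an independent uniform angle. The mean square $n(y)^2$ of $Q_{E'}$ over $\vartheta$ is a polynomial of degree at most four in $y$. So $n(y)\ge\gamma^2n$ except with probability $C\gamma$. This step is unnecessary when $N=2$.

For fixed $y$, $Q_{E'}$ is a trigonometric polynomial of degree at most two. Factoring it into at most four linear factors in $e^{i\vartheta}$ shows that $|Q_{E'}|\ge\gamma^4n(y)$ except with probability $C\gamma$. Combine these bounds and rescale $\gamma$. ∎

### C.2 Proof of Theorem 6

Put $\varepsilon=W_{\rm dil}(G,G')$, which we may assume positive, and $V=\|p_G-p_{G'}\|_1$. Write $G-G'=\sum_{j\le m}c_j\delta_{E_j}$, with $m\le2K$ and $\sum|c_j|\le2$.

**Clusters.** Let $\delta=c_0\varepsilon/N$ with $c_0$ small, and let $\eta=\delta/m$. Join two ellipsoids if their distance is at most $\eta$, and call the connected components clusters. Each cluster has diameter at most $\delta$, so
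$$\varepsilon\le\delta+\sum_{\text{clusters }I}\Big|\sum_{l\in I}c_l\Big|.\tag7$$
Fix a cluster $I$. By affine invariance, assume that one of its members is $\mathbb B$. Every $l\in I$ then satisfies $\|\mu_l\|+\|A_l-\mathrm{Id}\|_{\rm op}\le C\delta$.

**Choosing a ray.** For a unit vector $u$, put $g_j(r)=|\partial\mathbb B|\,\rho_{E_j}(ru)$ on $\mathcal I=[1-\frac1{2N},1+\frac1{2N}]$. For $l\in I$, the ray leaves $E_l$ at $r_l=1+O(\delta)$.

The radial projection of $\mu_l+A_l\omega$ to the unit sphere is a diffeomorphism with Jacobian $(1+O(\delta))^N=\Theta(1)$. For uniform $u$, the law of $r_lu$ thus has bounded density with respect to that of $\mu_l+A_l\omega$.

Apply Lemma 11 with $\gamma=c/m^2$ to all pairs $l\in I$, $j\notin I$. Apply also Markov's inequality in polar coordinates, using $r^{N-1}\ge c$ on $\mathcal I$. We obtain one $u$ such that
$$\int_{\mathcal I}\Big|\sum_jc_jg_j\Big|\le CV,\qquad\int_{\mathcal I}\sum_j|c_j|g_j\le C,\tag8$$
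$$|Q_{E_j}(r_lu)|\ge\frac{c\eta}{Nm^{12}}\sup_{E_l}|Q_{E_j}|\qquad(l\in I,\ j\notin I).\tag9$$

**Other clusters are locally smooth.** The coefficients of $r\mapsto Q_{E_j}(ru)$ are at most $C\sup_{E_l}|Q_{E_j}|$. Put $\ell=c'\eta/(Nm^{12})$ with $c'$ small. By (9), for $l\in I$ and $j\notin I$,
$$|Q_{E_j}(ru)/Q_{E_j}(r_lu)-1|\le\tfrac12\qquad\text{for complex }|r-r_l|\le4\ell.$$
So either $g_j$ vanishes within $4\ell$ of $r_l$, or it extends holomorphically to this disc with modulus constant up to a factor $3^s$. Cauchy's estimate gives $|g_j^{(n)}|\le C_n\ell^{-n-1}\int_{\mathcal I}g_j$ within $3\ell$ of $r_l$.

Choose a smooth cutoff $0\le\chi\le1$ that equals one at every $r_l$, is supported within $3\ell$ of these points, and satisfies $|\chi^{(n)}|\le C_n\ell^{-n}$. Put $k=\lceil s\rceil+4$. For $\zeta\ge1$ and $j\notin I$, integrating by parts $k-2$ times gives
$$\Big|\int\chi g_je^{i\zeta r}dr\Big|\le C\ell^{-k}\zeta^{-s-2}\int_{\mathcal I}g_j.\tag{10}$$

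**The cluster is singular.** For $l\in I$, factoring $Q_{E_l}(ru)$ gives $g_l(r)=h_l(r)[r_l-r]_+^s$. Put $h=2^s|\partial\mathbb B|\rho(0)\ge1$. Then $\|h_l\|_{C^k(\mathcal I)}\le Ch$ and $h_l(r_l)=h(1+O(N\delta))$.

For smooth $\psi$ supported in $[-1,1]$, we have the endpoint expansion
$$\int_0^\infty\psi(x)x^se^{-i\zeta x}dx=\Gamma(s+1)(i\zeta)^{-s-1}\psi(0)+O\big(\zeta^{-s-2}\|\psi\|_{C^k}\big).$$
To verify it, subtract $\psi(0)e^{-x}$ from $\psi$, split the remainder smoothly at $x=1/\zeta$, and integrate the outer part by parts $k-1$ times.

Apply the expansion to $\psi(x)=(\chi h_l)(r_l-x)$. Put $\tilde c_l=c_lh_l(r_l)/h$ and $T(\zeta)=\sum_{l\in I}\tilde c_le^{i\zeta r_l}$. Together with (8) and (10), this gives
$$|T(\zeta)|\le C\big(|\zeta|^{s+1}V+\ell^{-k}/|\zeta|\big),\qquad|\zeta|\ge1.\tag{11}$$

**From high frequencies to total mass.** Put $\theta=c_0^2\varepsilon^2/m^3$ and $\Omega=\ell^{-k}\theta^{-2}$. Let $\zeta/\Omega$ have the Fejér density $(1-\cos x)/(\pi x^2)$, so that $\mathbb Ee^{i\zeta x}=[1-\Omega|x|]_+$. By the Cauchy-Schwarz inequality,
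$$\mathbb E|T(\zeta)|^2=\Omega\int\Big(\sum_{l\in I}\tilde c_l\mathbf 1_{[r_l,r_l+1/\Omega]}\Big)^2\ge\frac{T(0)^2}m.$$

Suppose that $V\le\theta(\theta/\Omega)^{s+1}$. Except with probability $C\theta$, we have $\theta\Omega\le|\zeta|\le\Omega/\theta$, and then $|T(\zeta)|\le C\theta$ by (11). Since $|T|\le C$ everywhere, $T(0)^2\le Cm\theta$. Thus
$$\Big|\sum_{l\in I}c_l\Big|\le C\sqrt{m\theta}+CN\delta\sum_{l\in I}|c_l|.$$
Inserting this in (7) gives $\varepsilon\le Cc_0\varepsilon$, a contradiction for small $c_0$. Therefore $V>\theta(\theta/\Omega)^{s+1}\ge(\varepsilon/(KN))^C$. ∎

### C.3 Proof of Corollary 7

The distributional gradient of $\rho$ has total mass $(N-1)\mathbb E\|Z\|^{-1}\le CN$. Differentiating along a path of affine maps gives
$$\|\rho_E-\rho_{E'}\|_1\le CN\,d(E,E').\tag{12}$$

We use minimum-distance selection (Devroye and Lugosi, 2001, Chapter 6). Given $M$ candidate densities and $O(\gamma^{-2}\log(2M))$ samples, with probability $0.99$ it returns a candidate whose $L^1$ error is at most three times the best error plus $\gamma/2$. It runs in time polynomial in $M$ and $1/\gamma$ when the candidates can be evaluated and sampled.

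Take $\gamma=(\varepsilon/(KN))^C$ as in Theorem 6. It then suffices to list mixtures with at most $K$ components, one of which is within $\gamma/10$ of $p_G$.

For part 1, discretize the weights, centers and matrices. By (12), a list with $\log M=O(KN^2\log(KNB/\gamma))$ suffices.

For part 2, let $n$ be the number of samples that Theorem 2 uses with center bound $B^2$ and accuracy $c\gamma/N$. Run that algorithm, stopped at its time bound, for each radius in a geometric grid on $[1/B,B]$ of ratio $1+c\gamma/(Nn)$. For the closest radius, (12) shows that the law of the $n$ samples is within $0.01$ in total variation of its law under the assumed radius. With probability at least $0.98$, this run supplies the required candidate. ∎

## D Proof of Theorem 8

Let $\varphi$ and $\varphi_2$ be the densities of $\mathcal N(0,\mathrm{Id})$ and $\mathcal N(0,2\,\mathrm{Id})$. Put $h=e^{-4N}$.

**Mixing radii produces a Gaussian with a ripple.** Define
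$$\Pi(u)=\frac h{\Gamma(s+1)}\sum_{l\in\mathbb Z}[lh-u]_+^se^{-(lh-u)},\qquad\psi(x)=\varphi(x)\,\Pi(\|x\|^2/2).$$
Then $\psi$ is a positive combination of $\beta$-Gaussians on the balls $\sqrt{2lh}\,\mathbb B$, $l\ge1$. The weight of the $l$-th is $h(lh)^\lambda e^{-lh}/\Gamma(\lambda+1)$.

The function $\Pi$ has period $h$ and Fourier coefficients $(1-2\pi ik/h)^{-s-1}$. Under $\varphi$, the law of $\|x\|^2/2$ modulo $h$ has a bounded density. So the expansion
$$g:=\psi-\varphi=\sum_{k\ne0}(1-2\pi ik/h)^{-s-1}\varphi(x)e^{i\pi k\|x\|^2/h}$$
converges in $L^1$. The Fourier transform of $\varphi(x)e^{i\pi k\|x\|^2/h}$ has modulus at most $(h/(2\pi|k|))^{N/2}$. Hence
$$\|\hat g\|_\infty\le h^{N/2}=e^{-2N^2}.\tag{13}$$

**Hiding the centers.** For $\vartheta\in[0,1)^N$, let $\mathcal L_\vartheta=(\mathbb Z^N+\vartheta)/N$ and
$$P_\vartheta=\sum_{\mu\in\mathcal L_\vartheta}N^{-N}\varphi(\mu)\,\psi(\cdot-\mu).$$
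By Poisson summation, the same sum with $\varphi$ in place of $\psi$ equals $\varphi_2\cdot(1+O(Ne^{-\pi^2N^2}))$. With (13), this gives $\int P_\vartheta=1+O(e^{-2N^2})$.

Delete the components whose center norm or radius exceeds $4N$. By Gaussian and Gamma tail bounds, their total weight is $O(e^{-3N^2})$. Renormalize, and call the mixing measure $G_\vartheta$. It has at most $(8N^2+1)^N\cdot8N^2e^{4N}\le N^{CN}$ atoms, all in the stated range. Moreover, $\|p_{G_\vartheta}-P_\vartheta\|_1=O(e^{-2N^2})$.

**Queries reveal almost nothing.** We may assume that a query $q$ vanishes outside $8N\mathbb B$, so that $\|q\|_2\le(16N)^{N/2}$. Then
$$\int qp_{G_\vartheta}-\int q\varphi_2=\sum_{\mu\in\mathcal L_\vartheta}N^{-N}\varphi(\mu)(q*g)(\mu)+O(e^{-2N^2}).$$
Draw $\vartheta$ uniformly. By Plancherel's theorem, the sum has mean absolute value at most
$$\int\varphi\,|q*g|\le\|\varphi\|_2\|q\|_2\|\hat g\|_\infty.$$
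For large $N$, (13) therefore gives $\mathbb E_\vartheta|\int qp_{G_\vartheta}-\int q\varphi_2|\le e^{-N^2}$.

Fix the algorithm's randomness and answer each query with $\int q\varphi_2$. The resulting queries and output do not depend on $\vartheta$. By Markov's inequality and a union bound, all answers are within tolerance except with probability $e^{-N^2/3}$.

**No output fits many shifts.** Two balls of radius at most $4N$, with centers $t$ apart, are at dilation distance at least $\log(1+t/(4N))$. So if $\vartheta_1-\vartheta_1'$ is at distance at least $1/10$ from $\mathbb Z$, then
$$W_{\rm dil}(G_\vartheta,G_{\vartheta'})\ge\log\Big(1+\frac1{40N^2}\Big)>\frac1{50N^2}.$$
A fixed output is thus within $1/(100N^2)$ of $G_\vartheta$ with probability at most $1/5$. The average success probability is at most $1/5+e^{-N^2/3}<1/2$. ∎
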